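# Optimal tail bounds for unbiased subsampled linear regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner sees every input point of a $d$-dimensional least squares problem, but may read only $k$ of the responses. It must return an unbiased estimate of the optimal weight vector whose loss is within a factor $1+\epsilon$ of the minimum with probability $1-\delta$. Dereziński, Warmuth and Hsu achieved this with $k=O(d\log(d/\delta)+d/(\epsilon\delta))$.

We find the optimal sample size at high confidence, including its leading constant. Let $k_0=d\log_{1+\epsilon}(1/\delta)$. For all $\epsilon\le1$, an unbiased estimator needs only $O(k_0)$ responses. If the responses are requested in one round, the optimum is $(2+o(1))k_0$ as $\delta\to0$. A second round lowers it to $(1+o(1))k_0$ as $d\to\infty$ and $\delta\to0$, and no number of rounds brings it below $k_0$. The lower bounds apply to biased estimators too. We also show that an unbiased estimator can beat the rate $d/(\epsilon\delta)$ only by giving up a $1+O(\epsilon)$ bound on its expected loss.

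## 1 Introduction

In many regression tasks the inputs are known in advance, while each response must be paid for. We study how many responses are needed to fit a $d$-dimensional weight vector whose square loss on the whole dataset is at most $1+\epsilon$ times the best possible. The responses are arbitrary, so the learner must randomize, and it fails with some probability $\delta$.

Dereziński, Warmuth and Hsu [1] introduced leveraged volume sampling for this task. Their estimator is unbiased and meets the loss bound with
$$k=O\Big(d\log\frac d\delta+\frac d{\epsilon\delta}\Big)$$
responses. Its guaranteed failure probability decays only like $1/k$. A median of independent estimates makes the decay exponential, but it introduces bias and loses a large constant in the exponent.

We determine the best exponent and attain it without bias. The answer is expressed through
$$k_0=\frac{d\ln(1/\delta)}{\ln(1+\epsilon)}.$$
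In the table, $\gamma>0$ is arbitrary and $o(1)$ refers to $\delta\to0$.

| Rounds | Sufficient for an unbiased estimator | Necessary for any estimator (Theorem 2) |
|---|---|---|
| One (Theorem 6) | $O(k_0)$ | $k_0$ |
| One (Theorem 9) | $(2+\gamma)k_0+O_\gamma(d\log d+d/\epsilon)$ | $(2-o(1))k_0$ |
| Two (Theorem 12) | $(1+\gamma)k_0+O_\gamma\big((d+\log(1/\delta))/\epsilon\big)$ | $k_0$, for any number of rounds |

The last two rows are our main results. They hold for every $\epsilon\in(0,1]$, without requiring $\epsilon\to0$. In high dimension, a second round halves the sample size, and further rounds gain nothing to leading order.

Unlike the estimator of [1], ours are nonlinear in the responses. They are made unbiased by a rare, large correction, which raises the expected loss. Theorem 3 shows that some such increase is unavoidable. Omitting the correction gives biased estimators with the same tail bounds.

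**Related work.** Unbiased regression by volume sampling originates in [2]. The guarantee of [1] was strengthened in [3] to a bound on expected loss with $O(d\log d+d/\epsilon)$ responses. Through Markov's inequality, this again gives a term $d/(\epsilon\delta)$.

Among biased estimators, Chen and Price [4] reached $O(d/\epsilon)$ at constant confidence. Dolbeault and Chkifa [5] obtained expected relative excess loss $(1+o(1))d/k$ as $k/d\to\infty$. Combining either result with the median method of Nemirovski and Yudin (see [6], and [7] for active regression) gives $O(d\log(1/\delta)/\epsilon)$. We know of no earlier determination of the leading constant at high confidence, with or without bias.

Sharp constants are known for estimating a scalar mean, which corresponds to $d=1$. In the small-error limit they are due to Catoni [8] for known variance and to Lee and Valiant [9] for unknown variance. Van Parys and Zwart [10] give the exact exponent $\frac12\ln(1+\epsilon)$ under a known variance bound. In regression the scale of the residual is unknown, and confidence balls that meet in pairs need not share a point. Gupta, Hopkins and Price [11] study the latter obstacle for mean estimation. Lemma 7 overcomes both in our setting.

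Several ingredients come from earlier work. Gradient estimates from optimal sampling appear in [12], and repeated volume samples in [13]. Our bias correction is a one-term version of randomized debiasing [14]. The test in Section 4 follows the dual form of moment-constrained likelihood tests, as in [15]. The spectral reduction in Section 5 is similar in spirit to dimension reduction for list-decodable mean estimation [16].

**Outline and contributions.** Section 2 gives the setting and the lower bounds. Section 3 combines known tools into an unbiased estimator with $O(k_0)$ responses. Section 4 obtains the one-round constant from a new intersection property of confidence balls. Section 5 obtains the two-round constant by using volume samples to find a subspace of bounded dimension that passes close to the optimum. Section 6 lists open problems.

## 2 Subsampling for linear regression

### 2.1 Setting

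Let $X\in\mathbb R^{n\times d}$ have rank $d$ and rows $x_i^\top$, and let $y\in\mathbb R^n$. Write
$$L(w)=\|Xw-y\|^2,\qquad w^*=X^+y,\qquad L^*=L(w^*).$$
Zero rows add the same amount to every loss, so we discard them. After a change of basis we may assume $X^\top X=I$. The leverage scores are then $l_i=\|x_i\|^2$, and
$$L(w)=L^*+\|w-w^*\|^2.$$

A *procedure with budget $k$* receives any such $X$ with $d$ columns, reads at most $k$ entries of $y$, and returns $\widehat w$. In each *round* it requests a set of entries, chosen using $X$, its random seed and the responses from earlier rounds.

The procedure is *unbiased* if $\mathbb E[\widehat w]=w^*$ for all $X,y$. It is *$(\epsilon,\delta)$-accurate* if, for all $X,y$,
$$\Pr\big(L(\widehat w)\le(1+\epsilon)L^*\big)\ge1-\delta.$$
Throughout, $\epsilon\in(0,1]$ and $\delta\in(0,\frac12]$. The letter $C$ denotes absolute constants, and $C_\gamma$ denotes constants depending only on $\gamma$.

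### 2.2 Volume sampled gradients

A *volume sample* is a set $S$ of $d$ row indices drawn with probability $\det(X_S)^2$. By the Cauchy–Binet formula, for any $f\in\mathbb R^n$,
$$\mathbb E\prod_{i\in S}f_i=\det\big(X^\top\operatorname{diag}(f)X\big).\tag{1}$$
This gives the usual marginals $\Pr(i\in S)=l_i$ and $\Pr(i,j\in S)=l_il_j-(x_i^\top x_j)^2$ for $i\ne j$.

An *$m$-batch* is the sequence $\pi$ of $md$ indices formed by concatenating $m$ independent volume samples. Define
$$g_i(w)=\frac{x_i^\top w-y_i}{l_i}\,x_i,\qquad \bar g(w)=\frac1m\sum_{t=1}^{md}g_{\pi_t}(w).$$
The responses of the batch determine the entire affine map $\bar g$.

**Lemma 1.** For fixed $w$, we have $\mathbb E[\bar g(w)]=w-w^*$ and
$$\mathbb E\|\bar g(w)-(w-w^*)\|^2\le\frac{L(w)}m,\qquad \mathbb E\sum_t\|g_{\pi_t}(w)\|^2=mL(w).$$

**Proof.** By independence it suffices to take $m=1$. The equalities follow from $\sum_il_ig_i=w-w^*$ and $\sum_il_i\|g_i\|^2=L(w)$. By the pairwise marginals, the variance equals
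$$L(w)-\sum_{i,j}(x_i^\top x_j)^2g_i^\top g_j=L(w)-\Big\|\sum_ix_i\otimes x_i\otimes g_i\Big\|^2.\qquad\blacksquare$$

### 2.3 Lower bounds

Let $X_N$ consist of $N$ stacked copies of the $d\times d$ identity, and call the rows equal to $e_j^\top$ *block $j$*. For this unnormalized matrix, $w_j^*$ is the mean response of block $j$, and $L^*/N$ is the sum of the block variances. The excess loss is $N\|w-w^*\|^2$.

**Theorem 2.** Every $(\epsilon,\delta)$-accurate procedure with budget $k$ satisfies $k\ge k_0$. If it uses one round, or if $d=1$, then also
$$\delta\ge\tfrac12(1+\epsilon)^{-k/(2d)}\,e^{-\sqrt{\epsilon k/d}}.\tag{2}$$
In those cases $k\ge(2-o(1))k_0$ as $\delta\to0$, uniformly in $d$ and $\epsilon$.

**Proof.** Run the procedure on $(X_N,0)$, and let $m_j$ count the distinct rows it reads in block $j$. Fix a block with $\mathbb E[m_j]\le k/d$. Responses outside this block will be zero.

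For the first claim, fix $p\in(\frac\epsilon{1+\epsilon},1)$. Mark each row of the block independently with probability $p$. Give the marked rows response $h>0$ and the others response zero. With probability
$$\mathbb E(1-p)^{m_j}\ge(1-p)^{k/d},$$
no marked row is read, and then the output does not depend on $h$.

As $N\to\infty$, the marked fraction converges to $p$, and $p>\sqrt{\epsilon p(1-p)}$. So, outside an event of probability $o(1)$, success requires $\widehat w_j\in[ch,2h]$, where $c>0$ depends only on $p$ and $\epsilon$. Draw $h$ uniformly from $H$ values for which these intervals are disjoint. Then
$$\delta\ge(1-1/H)(1-p)^{k/d}-o(1).$$
Letting $N\to\infty$, $H\to\infty$ and $p\downarrow\frac\epsilon{1+\epsilon}$ gives $\delta\ge(1+\epsilon)^{-k/d}$, that is, $k\ge k_0$.

For (2), fix $\beta\in(0,1)$ with $\beta^2>\frac\epsilon{1+\epsilon}$. Draw a uniform sign $\zeta$, and fill the block with independent $\pm1$ responses of mean $\zeta\beta$. Outside an event of probability $o(1)$, success requires $\operatorname{sign}(\widehat w_j)=\zeta$.

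Put $\theta=\operatorname{artanh}\beta$. A string $z\in\{\pm1\}^m$ has likelihood $2^{-m}(1-\beta^2)^{m/2}\exp(\zeta\theta\sum_iz_i)$. Hence every guess of $\zeta$ from $m$ responses errs with probability at least
$$\tfrac12(1-\beta^2)^{m/2}\;2^{-m}\sum_ze^{-\theta|\sum_iz_i|}\ \ge\ \tfrac12(1-\beta^2)^{m/2}e^{-\theta\sqrt m},$$
by Jensen's inequality.

The right side is convex and decreasing in $m$. In one round $m_j$ is independent of the responses, so we may substitute $m=k/d$. For $d=1$, an adaptive procedure may be assumed to read exactly $k$ distinct rows, whose responses are i.i.d. given $\zeta$, so the same bound holds. Finally, let $N\to\infty$ and $\beta^2\downarrow\frac\epsilon{1+\epsilon}$. In the limit $\theta\le\sinh\theta=\sqrt\epsilon$. $\blacksquare$

The next result explains the term $d/(\epsilon\delta)$ in the earlier bounds (proof in Appendix A).

**Theorem 3.** Suppose an unbiased, $(\epsilon,\delta)$-accurate procedure also satisfies $\mathbb E[L(\widehat w)]\le(1+\eta)L^*$ for all $X,y$. Then, for any number of rounds,
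$$k\ge\frac d{48\,\delta\,(\epsilon+\eta)}.$$

## 3 Unbiased estimates at high confidence

We use one external result on regression. Dolbeault and Chkifa [5, Theorem 1.1, equation (2), with $\kappa=0$] give a one-round procedure with any budget $k\ge d\ge2$ and expected loss at most
$$\Big(1+\big(1-\sqrt{(d-1)/k}\,\big)^{-2}\Big)L^*.$$
Thus $4d$ responses yield $z_0$ with $\mathbb E[L(z_0)]\le5L^*$. For $d=1$, take $z_0=y_i/x_i$ with probability $l_i$, which has expected loss $2L^*$.

**Lemma 4.** For every integer $m\ge1$ and odd $b\ge1$, there is a one-round procedure with budget $(m+4)bd$ whose output $w_0$ satisfies
$$\mathbb E\|w_0-w^*\|^2\le\frac{90L^*}m,\qquad \Pr\Big(\|w_0-w^*\|^2>\frac{45\,tL^*}m\Big)\le\Big(\frac4t\Big)^{b/2}\quad(t\ge4).$$
In particular, $O(d\ln(1/\delta)/\epsilon)$ responses give an $(\epsilon,\delta)$-accurate estimator with expected loss at most $(1+\epsilon)L^*$.

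**Proof.** Form $z=z_0-\bar g(z_0)$ from an independent $m$-batch. Lemma 1 gives $\mathbb E\|z-w^*\|^2\le5L^*/m$. Take independent copies $z_1,\dots,z_b$, and let $w_0$ be the copy that needs the smallest radius to cover a majority of the copies.

Let $\varrho$ be the median of the distances $\|z_j-w^*\|$. The selected radius is at most $2\varrho$. Any two majorities intersect, so $\|w_0-w^*\|\le3\varrho$.

The expectation bound follows from $\varrho^2\le\frac2b\sum_j\|z_j-w^*\|^2$. Markov's inequality and a union bound over majorities give $\Pr(\varrho^2>5tL^*/m)\le2^bt^{-b/2}$. For the last claim, take $t=30$, $m=\lceil1350/\epsilon\rceil$ and the least odd $b\ge\ln(1/\delta)$. $\blacksquare$

**Lemma 5.** Let $\widetilde w$ be any integrable estimator and let $\theta\in(0,1]$. With at most $2d/\epsilon$ extra responses, all requested in the first round, we can form an unbiased $\widehat w$ such that $\Pr(\widehat w\ne\widetilde w)\le\theta$ and
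$$\mathbb E\|\widehat w-w^*\|^2\le\theta^{-1}\,\mathbb E\big[\|\widetilde w-w^*\|^2+\epsilon L(\widetilde w)\big].$$

**Proof.** Draw an independent $\lceil1/\epsilon\rceil$-batch and an independent coin $\xi\sim\text{Bernoulli}(\theta)$. Set
$$\widehat w=\widetilde w-\frac\xi\theta\,\bar g(\widetilde w).$$
Given $\widetilde w$, this has mean $w^*$ and variance at most $\theta^{-1}\mathbb E\|\bar g(\widetilde w)\|^2$. Now apply Lemma 1. $\blacksquare$

Using Lemma 4 with failure probability $\delta/2$ and Lemma 5 with $\theta=\delta/2$ proves the following.

**Theorem 6.** There is an unbiased, $(\epsilon,\delta)$-accurate, one-round procedure with budget $O(d\ln(1/\delta)/\epsilon)=O(k_0)$ and expected loss at most $(1+6\epsilon/\delta)L^*$.

By Theorem 3, for small $\delta$ this expected excess loss is within a factor $O(\log(1/\delta))$ of the best possible at this budget.

## 4 One round: intersecting confidence balls

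Fix $\gamma\le\frac1{10}$ with $1/\gamma$ an integer. Draw $\pi_1,\dots,\pi_k$ i.i.d. with probabilities $l_i/d$, and put
$$\bar x_t=\frac{x_{\pi_t}}{\sqrt{l_{\pi_t}}},\qquad \bar y_t=\frac{y_{\pi_t}}{\sqrt{l_{\pi_t}}},\qquad G=\sum_t\bar x_t\bar x_t^\top.$$
Each $\bar x_t$ is a unit vector.

A pair $(w,\sigma)$ with $\sigma>0$ represents the guess that $w^*=w$ and $L^*=\sigma^2$. We test it in a unit direction $v$ with
$$h_t(v)=1-(\bar x_t^\top v)^2+\frac1{1+\epsilon}\Big(\bar x_t^\top v+\sqrt\epsilon\,\frac{\bar y_t-\bar x_t^\top w}\sigma\Big)^2.$$
This is nonnegative, and it has mean one when the guess is correct. The evidence against the guess is
$$F(w,\sigma)=\max_{\|v\|=1,\ 0\le\lambda\le1}\ \sum_{t=1}^k\ln\big(1-\lambda+\lambda h_t(v)\big).$$
Call the pair *plausible* if $F(w,\sigma)<\Gamma$, where
$$\Gamma=(1-\gamma)\frac k{2d}\ln(1+\epsilon).$$

> **Ball intersection estimator**
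> 1. Without reading responses, redraw $\pi$ until $(1-\gamma)\frac kdI\preceq G\preceq2\frac kdI$.
> 2. Read the responses indexed by $\pi$.
> 3. Return the minimum-norm $\widetilde w$ such that $\|\widetilde w-w\|\le\sqrt\epsilon\,\sigma$ for every plausible $(w,\sigma)$.

The central fact is that step 3 is always feasible, even though the balls have different radii.

**Lemma 7.** If $G\succeq(1-\gamma)\frac kdI$, then the closed balls $B(w,\sqrt\epsilon\,\sigma)$ of all plausible pairs have a common point.

**Proof.** We start with a scalar inequality. For any $\kappa>0$ and $u\in\mathbb R$, there are $\chi\ge0$ and $\psi\in\mathbb R$ such that, whenever $a^2+b^2\le1$,
$$\ln\big(1-b^2+(ua+\kappa b)^2\big)\ \ge\ \chi(a^2-b^2)+2\psi ab+b^2\ln\kappa^2.\tag{3}$$
To prove it, write
$$A=\begin{pmatrix}1+u^2&\kappa u\\ \kappa u&\kappa^2\end{pmatrix},\qquad \ln A=\begin{pmatrix}\chi&\psi\\ \psi&\ln\kappa^2-\chi\end{pmatrix}.$$
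This is possible because $A$ is positive definite with determinant $\kappa^2$.

For positive definite $M$ and a unit vector $\phi$, Jensen's inequality gives $\ln(\phi^\top M\phi)\ge\phi^\top(\ln M)\phi$. Taking $M=\operatorname{diag}(A,1)$ and $\phi=(a,b,\sqrt{1-a^2-b^2})$ gives (3). Taking $M=A^{-1}$ and $\phi=e_1$ gives $\chi\ge-\ln(A^{-1})_{11}=0$.

By compactness, it suffices to prove the lemma for finitely many plausible pairs $(w_j,\sigma_j)$. As in the usual proof of Kirszbraun's theorem, let $z$ minimize $\max_j\|z-w_j\|/\sigma_j$. Suppose the minimum is $\varrho>\sqrt\epsilon$.

Keep only the indices attaining the maximum, and write $z=w_j+\varrho\sigma_jv_j$ with $\|v_j\|=1$. Optimality of $z$ gives $\alpha_j\ge0$, not all zero, with $\sum_j\alpha_jv_j=0$. Define $\tau>0$, numbers $\lambda_j$ and probability weights $\omega_j$ by
$$\tau^2=\frac{\sum_j\alpha_j\sigma_j}{\sum_j\alpha_j/\sigma_j},\qquad \lambda_j=\frac{\sigma_j^2}{\tau^2+\sigma_j^2},\qquad \omega_j\propto\alpha_j\frac{\tau^2+\sigma_j^2}{\sigma_j}.$$
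Substitution shows that
$$\sum_j\omega_j(1-2\lambda_j)=0,\qquad \sum_j\omega_j\sqrt{\lambda_j(1-\lambda_j)}\;v_j=0.\tag{4}$$

Next set
$$\kappa=\frac{1+\sqrt\epsilon\,\varrho}{\sqrt{1+\epsilon}}\ge\sqrt{1+\epsilon},\qquad u_t=\frac{\sqrt\epsilon\,(\bar y_t-\bar x_t^\top z)}{\tau\sqrt{1+\epsilon}},\qquad c_{tj}=\bar x_t^\top v_j.$$
Let $h_{tj}$ be the value of $h_t(v_j)$ for the pair $(w_j,\sigma_j)$. Then
$$1-\lambda_j+\lambda_jh_{tj}=1-\lambda_jc_{tj}^2+\Big(u_t\sqrt{1-\lambda_j}+\kappa\sqrt{\lambda_j}\,c_{tj}\Big)^2.$$
Apply (3) with $a=\sqrt{1-\lambda_j}$ and $b=\sqrt{\lambda_j}\,c_{tj}$. Since $\chi_t\ge0$ and $c_{tj}^2\le1$,
$$\ln(1-\lambda_j+\lambda_jh_{tj})\ge\chi_t(1-2\lambda_j)+2\psi_t\sqrt{\lambda_j(1-\lambda_j)}\,c_{tj}+\lambda_jc_{tj}^2\ln(1+\epsilon).$$

The coefficients $\chi_t,\psi_t$ do not depend on $j$. By (4), the first two terms vanish when we average with the weights $\omega_j$, and $\sum_j\omega_j\lambda_j=\frac12$. Summing over $t$ gives
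$$\sum_j\omega_jF(w_j,\sigma_j)\ge\ln(1+\epsilon)\sum_j\omega_j\lambda_j\,v_j^\top Gv_j\ge\Gamma.$$
This contradicts plausibility. $\blacksquare$

It remains to show that the correct pair is plausible. For a single test $(v,\lambda)$, Markov's inequality bounds the rejection probability by $e^{-\Gamma}$. A union bound over a net of directions would add a term of order $d^2/\epsilon$ to the sample size. We avoid this by showing that a small part of the sample already identifies a nearly best direction (proof in Appendix B).

**Lemma 8.** If $L^*>0$ and $k\ge C\gamma^{-8}(d\ln d+d/\epsilon)$, then under i.i.d. sampling,
$$\Pr\Big(F(w^*,\sqrt{L^*})\ge\Gamma\ \text{ and }\ G\preceq2\tfrac kdI\Big)\le\tfrac14e^{-(1-4\gamma)\Gamma}.$$

**Theorem 9.** For every $\gamma\in(0,1)$, there is an unbiased, $(\epsilon,\delta)$-accurate, one-round procedure with budget at most
$$(2+\gamma)\,\frac{d\ln(1/\delta)}{\ln(1+\epsilon)}+C\gamma^{-8}\Big(d\ln d+\frac d\epsilon\Big).$$

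**Proof.** First take $\gamma$ as at the start of this section. Let $k$ be the least integer that satisfies the condition of Lemma 8 and $k\ge2k_0/(1-5\gamma)$. By the matrix Chernoff bounds [17], a draw in step 1 is rejected with probability at most
$$de^{-\gamma^2k/(2d)}+d(e/4)^{k/d}\le\tfrac12.$$
Conditioning on acceptance therefore at most doubles probabilities.

If $L^*>0$, Lemma 8 shows that the correct pair is plausible except with probability
$$\tfrac12e^{-(1-4\gamma)\Gamma}\le\tfrac12(1+\epsilon)^{-(1-5\gamma)k/(2d)}\le\delta/2.$$
When it is plausible, step 3 ensures $\|\widetilde w-w^*\|^2\le\epsilon L^*$. If $L^*=0$, then $F(w^*,\sigma)=0$ for all $\sigma>0$, so $\widetilde w=w^*$.

For fixed $X,y$ the estimator takes finitely many values, so it is integrable. Apply Lemma 5 with $\theta=\delta/2$, and rescale $\gamma$. $\blacksquare$

## 5 Two rounds: volume sampled subspaces

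The factor two in (2) comes from sampling noise in one unknown direction. A second round can remove that noise cheaply once the direction has been found. We therefore ask the first round only for a small affine subspace that contains a good weight vector.

Fix $\gamma\le\frac1{200}$, and set
$$m=\lceil1/\epsilon\rceil,\qquad \beta=\frac\epsilon{1+\epsilon},\qquad p=(1-\beta)^m=(1+\epsilon)^{-m}.$$
Then $\frac12\le m\beta\le1$ and $\frac16\le p\le\frac12$. Call $w$ *good* if $L(w)\le(1+\epsilon)L^*$, and *bad* otherwise.

From an $m$-batch we form both $\bar g(w)$ and
$$\tilde g(w)=\frac1m\sum_t\xi_t\,g_{\pi_t}(w),$$
where the $\xi_t$ are independent standard Gaussians. The second vector protects against cancellation in the first.

**Lemma 10.** Fix a bad $w$. With probability at least $1-p-4\gamma$, the set $w+\operatorname{span}\{\bar g(w),\tilde g(w)\}$ contains a point $w'$ with
$$\|w'-w^*\|^2\le(1-\gamma^6)\|w-w^*\|^2.$$

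**Proof.** Write $\Delta=w-w^*$. Since $w$ is bad, $\|\Delta\|^2>\beta L(w)$. Put
$$s_i=\frac{\Delta^\top g_i(w)}{m\|\Delta\|^2},\qquad \kappa=\frac\gamma6,\qquad H=\{i:|s_i|>\kappa\}.$$
Then $m\sum_il_is_i=1$. Let $\mathcal E$ be the event that $\sum_ts_{\pi_t}\le\kappa$ and $\sum_ts_{\pi_t}^2\le\kappa^2$. On $\mathcal E$ the batch avoids $H$. We claim that $\Pr(\mathcal E)\le p+2\gamma$.

*Case 1: $m\sum_{i\in H}l_is_i\ge1-\gamma$.* By Cauchy–Schwarz,
$$(1-\gamma)\|\Delta\|^2\le\sum_{i\in H}(x_i^\top\Delta)(x_i^\top w-y_i)\le\|X_H\Delta\|\sqrt{L(w)}.$$
So $X_H^\top X_H$ has an eigenvalue of at least $(1-2\gamma)\beta$. All its eigenvalues lie in $[0,1]$. By (1),
$$\Pr(\mathcal E)\le\det(I-X_H^\top X_H)^m\le(1-\beta+2\gamma\beta)^m\le p+2\gamma\beta m\le p+2\gamma.$$

*Case 2: $m\sum_{i\notin H}l_is_i>\gamma$.* Let $f_i=1-s_i/(2\kappa)$ outside $H$, and $f_i=1$ on $H$. These numbers are positive. By (1) and the inequality $\det M\le e^{\operatorname{tr}(M-I)}$ for positive definite $M$,
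$$\mathbb E\prod_tf_{\pi_t}\le\exp\Big(m\sum_il_i(f_i-1)\Big)\le e^{-3}.$$
On $\mathcal E$ the product is at least $e^{-3/4}$, because $\ln(1-x)\ge-x-x^2$ for $|x|\le\frac12$. Hence $\Pr(\mathcal E)\le e^{-9/4}<p$. This proves the claim.

Outside $\mathcal E$, there are two possibilities. Either $\Delta^\top\bar g>\kappa\|\Delta\|^2$, or, given $\pi$, the Gaussian $\Delta^\top\tilde g$ has standard deviation above $\kappa\|\Delta\|^2$. So, at a further cost of $\gamma$ in probability, some $u\in\{\bar g,\tilde g\}$ satisfies $|\Delta^\top u|\ge\gamma\kappa\|\Delta\|^2$.

Lemma 1 also gives
$$\mathbb E\big[\|\bar g\|^2+\|\tilde g\|^2\big]\le\|\Delta\|^2+2L(w)/m\le5\|\Delta\|^2.$$
At another cost of $\gamma$, we have $\|u\|^2\le5\|\Delta\|^2/\gamma$. The best step along $u$ then reduces the squared distance to $w^*$ by
$$\frac{(\Delta^\top u)^2}{\|u\|^2}\ge\frac{\gamma^5}{180}\|\Delta\|^2\ge\gamma^6\|\Delta\|^2.\qquad\blacksquare$$

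The learner cannot identify the best step, so it keeps all of them. Given a starting point $w_0$ and $T$ independent batches, define $V_0=\{0\}$ and
$$V_t=V_{t-1}+\operatorname{span}\big\{\bar g^{(t)}(w),\ \tilde g^{(t)}(w):\ w\in w_0+V_{t-1}\big\}.\tag{5}$$
Both maps are affine, so $\dim V_t+1\le3(\dim V_{t-1}+1)$, and hence $\dim V_T<3^T$. The batches do not depend on $w_0$, so they can all be requested in the first round.

**Lemma 11.** For each $K>1$ there is $T=T(\gamma,K)$ with the following property. If $\|w_0-w^*\|^2\le K\epsilon L^*$, then $w_0+V_T$ contains a good point except with probability at most $\frac14p^{(1-36\gamma)T}$.

**Proof.** Let $w_t$ be the point of $w_0+V_t$ nearest to $w^*$. These distances are nonincreasing. Say that step $t$ *stalls* if $w_{t-1}$ is bad and
$$\|w_t-w^*\|^2>(1-\gamma^6)\|w_{t-1}-w^*\|^2.$$
Given the earlier batches, Lemma 10 bounds the probability of stalling by $p+4\gamma\le p(1+24\gamma)\le p^{1-35\gamma}$.

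Let $J=\lceil\gamma^{-6}\ln K\rceil$. If $w_T$ is bad, then all earlier points are bad and fewer than $J$ steps achieve the contraction. So at least $T-J$ steps stall. This has probability at most
$$\binom TJp^{(1-35\gamma)(T-J)}\le(6T)^J\,2^{-\gamma T}\,p^{(1-36\gamma)T}.$$
Choose $T>J$ with $(6T)^J2^{-\gamma T}\le\frac14$. $\blacksquare$

To reach arbitrarily high confidence, we repeat this construction and keep the directions that recur. Set $\ell=\ln(4/\delta)$, $K=180e^{2/\gamma}$, $T=T(\gamma,K)$ and
$$R=\Big\lceil\frac\ell{(1-37\gamma)\,T\ln(1/p)}\Big\rceil,\qquad \tau=\frac{\gamma^3}{4K}.$$

> **Subspace estimator**
> 1. *(Round one.)* Compute $w_0$ by Lemma 4, using $m$ and the least odd $b\ge\gamma\ell$.
> 2. *(Round one.)* Starting from $w_0$, run (5) independently $R$ times. Let $P_1,\dots,P_R$ be the orthogonal projectors onto the resulting spaces $V_T$.
> 3. Let $W$ be spanned by the eigenvectors of $\frac1R\sum_rP_r$ with eigenvalue above $\tau$.
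> 4. *(Round two.)* Apply Lemma 4 to least squares over $w_0+W$, with accuracy $\gamma\epsilon$ and failure probability $\delta/4$. Return its output $\widetilde w$.

In step 4 the input matrix is $X$ times a basis of $W$, and the response vector is $y-Xw_0$. If $W=\{0\}$, we return $w_0$.

**Theorem 12.** For every $\gamma\in(0,1)$, there is an unbiased, $(\epsilon,\delta)$-accurate, two-round procedure with budget at most
$$(1+\gamma)\,\frac{d\ln(1/\delta)}{\ln(1+\epsilon)}+C_\gamma\,\frac{d+\ln(1/\delta)}\epsilon.$$

**Proof.** First take $\gamma\le\frac1{200}$. Lemma 4 with $t=4e^{2/\gamma}$ gives $\|w_0-w^*\|^2\le K\epsilon L^*$, except with probability $e^{-b/\gamma}\le\delta/4$. Condition on such a $w_0$.

Let $\mathcal I$ be the set of runs whose affine space contains a good point. By Lemma 11 and independence,
$$\Pr(|\mathcal I|<\gamma R)\le2^R\Big(\tfrac14p^{(1-36\gamma)T}\Big)^{(1-\gamma)R}\le p^{(1-37\gamma)TR}\le\delta/4.$$

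Suppose $|\mathcal I|\ge\gamma R$. Choose a good point $z_r$ in the affine space of each run $r\in\mathcal I$. Their average $\bar z$ is good by convexity. Each $z_r-w_0$ lies in the range of $P_r$ and has squared norm at most $4K\epsilon L^*$. So every unit vector $v\perp W$ satisfies
$$\big(v^\top(\bar z-w_0)\big)^2\le\frac1{|\mathcal I|}\sum_{r\in\mathcal I}\|P_rv\|^2\|z_r-w_0\|^2\le\frac\tau\gamma\cdot4K\epsilon L^*=\gamma^2\epsilon L^*.$$
Thus $w_0+W$ passes within $(1+\gamma)\sqrt{\epsilon L^*}$ of $w^*$. Except with probability $\delta/4$, step 4 then gives
$$L(\widetilde w)\le(1+\gamma\epsilon)\big(1+(1+\gamma)^2\epsilon\big)L^*\le\big(1+(1+5\gamma)\epsilon\big)L^*.$$

Lemma 4 also gives $\mathbb E[L(\widetilde w)]\le2\,\mathbb E[L(w_0)]<\infty$. We may therefore remove the bias by Lemma 5 with $\theta=\delta/4$. The total failure probability is at most $\delta$.

It remains to count responses. Step 1 uses at most $6(\gamma\ell+2)d/\epsilon$. Step 2 uses at most
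$$RTmd\le\frac{d\ell}{(1-37\gamma)\ln(1+\epsilon)}+\frac{2Td}\epsilon.$$
Taking traces shows that $\dim W\le3^T/\tau$, a bound depending only on $\gamma$. Step 4 therefore uses at most $C_\gamma\ell/\epsilon$ responses, and the bias correction uses at most $2d/\epsilon$. The total is at most
$$(1+C\gamma)k_0+C_\gamma\,\frac{d+\ln(1/\delta)}\epsilon.$$

Finally, replace $\epsilon$ by $\epsilon/(1+5\gamma)$. By concavity of the logarithm, this increases $k_0$ by a factor of at most $1+5\gamma$. Rescaling $\gamma$ completes the proof. $\blacksquare$

## 6 Conclusion

The optimal one-round sample size is $(2+o(1))k_0$ whenever $\ln(1/\delta)/(1+\epsilon\ln d)\to\infty$. With two or more rounds it is $(1+o(1))k_0$ whenever $d\to\infty$ and $\delta\to0$, at any relative speed. Both statements are uniform in $\epsilon\in(0,1]$, and both hold whether or not the estimator must be unbiased. Some condition on $d$ is needed in the second, since (2) covers adaptive procedures when $d=1$.

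Our results concern the number of responses. We have not given an efficient implementation of the ball intersection estimator, and the constant $C_\gamma$ in Theorem 12 is exponential in a power of $1/\gamma$. Practical methods with the same leading terms remain to be found. We also do not know whether the term $d\ln d$ can be removed from Theorem 9, or what the adaptive constant is for each fixed $d\ge2$.

## References

[1] M. Dereziński, M. K. Warmuth and D. Hsu. Leveraged volume sampling for linear regression. NeurIPS, 2018.

[2] M. Dereziński and M. K. Warmuth. Unbiased estimates for linear regression via volume sampling. NeurIPS, 2017.

[3] M. Dereziński, M. K. Warmuth and D. Hsu. Unbiased estimators for random design regression. JMLR, 2022.

[4] X. Chen and E. Price. Active regression via linear-sample sparsification. COLT, 2019.

[5] M. Dolbeault and M. A. Chkifa. Randomized least-squares with minimal oversampling and interpolation in general spaces. SIAM J. Numer. Anal., 2024. arXiv:2306.07435.

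[6] D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. JMLR, 2016.

[7] C. Musco, C. Musco, D. P. Woodruff and T. Yasuda. Active linear regression for $\ell_p$ norms and beyond. FOCS, 2022.

[8] O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. Ann. Inst. H. Poincaré Probab. Statist., 2012.

[9] J. C. H. Lee and P. Valiant. Optimal sub-Gaussian mean estimation in $\mathbb R$. FOCS, 2021.

[10] B. P. G. van Parys and B. Zwart. Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899.

[11] S. Gupta, S. B. Hopkins and E. Price. Beyond Catoni: sharper rates for heavy-tailed and robust mean estimation. COLT, 2024.

[12] R. Gruhlke, A. Nouy and P. Trunschke. Optimal sampling for stochastic and natural gradient descent. arXiv:2402.03113.

[13] A. Nouy and B. Michel. Weighted least-squares approximation with determinantal point processes and generalized volume sampling. arXiv:2312.14057.

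[14] C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. Operations Research, 2015.

[15] S. Agrawal, S. Juneja and W. M. Koolen. Regret minimization in heavy-tailed bandits. COLT, 2021.

[16] I. Diakonikolas, D. M. Kane, D. Kongsgaard, J. Li and K. Tian. List-decodable mean estimation in nearly-PCA time. NeurIPS, 2021.

[17] J. A. Tropp. An introduction to matrix concentration inequalities. Foundations and Trends in Machine Learning, 2015.

[18] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

## A Proof of Theorem 3

We use the matrix $X_N$ and couple all runs through a common seed. On $y=0$, the expected loss bound forces the output to be zero almost surely.

For each row $i$, run the procedure on $y=e_i$, and let $A_i$ be the output coordinate of the block containing $i$. Unbiasedness and the expected loss bound give
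$$\mathbb E[A_i]=\frac1N,\qquad \mathbb E[A_i^2]\le\frac1{N^2}+\frac\eta N.$$
The runs on $e_i$ and on $0$ agree until row $i$ is read. So, almost surely, $A_i\ne0$ only if both runs read row $i$, and at most $k$ of the $A_i$ are nonzero.

For $a>0$, define $Q_N(a)=\sum_i\Pr(A_i>a)$. The facts above imply
$$\int_0^\infty Q_N(a)\,da\ge d,\qquad Q_N(a)\le\min\Big\{k,\ \frac{d(\eta+1/N)}{a^2}\Big\}.\tag{6}$$

Accuracy gives another bound. Fix $a$, put $p=\min\{a^2/(4\epsilon d),\,1/(2k)\}$, and draw all responses independently from $\text{Bernoulli}(p)$. Theorem 2 gives $k\ge d\ln2/\epsilon$, so $p<\epsilon d$. As $N\to\infty$, outside an event of probability $o(1)$, success requires every output coordinate to be at most
$$p+\sqrt{\epsilon dp}+o(1)\le2\sqrt{\epsilon dp}\le a.$$

Let $\mathcal E_i$ be the event that $A_i>a$, that $y_i=1$, and that $y$ vanishes on all other rows read in the run on $e_i$. On $\mathcal E_i$, the runs on $y$ and $e_i$ coincide, so an output coordinate exceeds $a$. Row $i$ is then the only nonzero response read, so these events are disjoint up to null sets. Moreover,
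$$\Pr(\mathcal E_i)\ge p(1-p)^k\Pr(A_i>a)\ge\tfrac p2\Pr(A_i>a).$$
Summing over $i$ gives $Q_N(a)\le2\delta/p+o(1)$. Together with (6),
$$\limsup_{N\to\infty}Q_N(a)\le\min\Big\{k,\frac{8\epsilon d\delta}{a^2}\Big\}+\min\Big\{4k\delta,\frac{d\eta}{a^2}\Big\}.$$

By (6), the functions $Q_N$ have a common integrable upper bound, so the reverse Fatou lemma applies. Since $\int_0^\infty\min\{u,v/a^2\}\,da=2\sqrt{uv}$,
$$d\le\sqrt{kd\delta}\,\big(\sqrt{32\epsilon}+\sqrt{16\eta}\big)\le\sqrt{48\,kd\delta(\epsilon+\eta)}.\qquad\blacksquare$$

## B Proof of Lemma 8

We use two standard facts about independent uniform signs $\zeta_t$.

* **Contraction** [18, Theorem 4.12]. If $\varphi$ is $\Lambda$-Lipschitz and $\varphi(0)=0$, then over any bounded set of vectors $q$,
$$\mathbb E\sup_q\Big|\sum_t\zeta_t\varphi(q_t)\Big|\le2\Lambda\,\mathbb E\sup_q\Big|\sum_t\zeta_tq_t\Big|.$$
* **Matrix Rademacher series** [17, Chapter 4]. For symmetric $d\times d$ matrices $B_t$,
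$$\mathbb E\Big\|\sum_t\zeta_tB_t\Big\|\le\Big(2\ln(2d)\,\Big\|\sum_tB_t^2\Big\|\Big)^{1/2}.$$

Put $\nu=\epsilon k/d$. Then $\nu/4\le\Gamma\le\nu/2$, and the hypothesis reads $\nu\ge C\gamma^{-8}(1+\epsilon\ln d)$.

Let $\rho_t=\sqrt{\epsilon/L^*}\,(\bar y_t-\bar x_t^\top w^*)$. For the correct pair,
$$h_t(v)=1+\frac{\rho_t^2+2\rho_t\,\bar x_t^\top v-\epsilon(\bar x_t^\top v)^2}{1+\epsilon}.$$
We have $\mathbb E[\rho_t^2]=\epsilon/d$ and $\mathbb E[\bar x_t\bar x_t^\top]=I/d$, and the normal equations give $\mathbb E[\rho_t\bar x_t]=0$. Hence $\mathbb E[h_t(v)]=1$ for every fixed unit $v$.

### B.1 Reduction to a fixed $\lambda$

Let $Y=\sum_t\rho_t^2+2\|\sum_t\rho_t\bar x_t\|$, and let $\mathcal G$ be the event that
$$G\preceq2\tfrac kdI,\qquad \sum_t\min\{\rho_t^2,1\}\le3\nu,\qquad Y\le3\nu e^\nu.$$
We have
$$\mathbb E\exp\Big(\sum_t\min\{\rho_t^2,1\}\Big)\le e^{(e-1)\nu},\qquad \mathbb E[Y]\le\nu+2\sqrt\nu\le3\nu.$$
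So each of the last two conditions in $\mathcal G$ fails with probability at most $e^{-\nu}$.

Write $F_\lambda=\max_{\|v\|=1}\sum_t\ln(1-\lambda+\lambda h_t(v))$. Suppose $\mathcal G$ holds and $F_{\lambda^*}\ge\Gamma$. Since $F_{\lambda^*}\le\lambda^*Y$, we get $\lambda^*\ge e^{-\nu}/12$.

There is therefore a grid point $\lambda=(1-\gamma)^j$, with $1\le j\le2\nu/\gamma$, in the interval $[(1-\gamma)\lambda^*,\lambda^*)$. For fixed $v$, the sum is concave in $\lambda$ and vanishes at zero. Thus $F_\lambda\ge(1-\gamma)\Gamma$.

We will prove that, for each fixed $\lambda\le1-\gamma$,
$$\Pr\big(\mathcal G\text{ and }F_\lambda\ge(1-\gamma)\Gamma\big)\le\frac2\gamma e^{-(1-3\gamma)\Gamma}.\tag{7}$$
This suffices, because for large enough $C$,
$$2e^{-\nu}+\frac{4\nu}{\gamma^2}e^{-(1-3\gamma)\Gamma}\le\tfrac14e^{-(1-4\gamma)\Gamma}.$$

### B.2 Complexity of the directions

Fix a sample in $\mathcal G$, and put $\mu=\lambda/(1+\epsilon)$. Decompose
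$$\ln(1-\lambda+\lambda h_t(v))=a_t+D_t(v),$$
where $a_t=\ln(1+\mu\rho_t^2)$, $D_t(v)=\ln(1+q_t(v))$ and
$$q_t(v)=\mu\,\frac{2\rho_t\,\bar x_t^\top v-\epsilon(\bar x_t^\top v)^2}{1+\mu\rho_t^2}.$$

We claim that $1+q_t(v)\ge\gamma/26$. Put $s=\sqrt\mu\,|\rho_t|$. If $s\le5$, the claim follows from $1-\lambda+\lambda h_t(v)\ge\gamma$. If $s>5$, then $|q_t(v)|\le(2s+1)/(1+s^2)<\frac12$.

Contraction therefore applies with $\Lambda=26/\gamma$. In the linear part of $q_t$ we use $\mu|\rho_t|/(1+\mu\rho_t^2)\le\min\{|\rho_t|,1\}$. For the quadratic part we use the matrix inequality, with $(\bar x_t\bar x_t^\top)^2=\bar x_t\bar x_t^\top$. This gives
$$\begin{aligned}\mathbb E_\zeta\sup_v\Big|\sum_t\zeta_tD_t(v)\Big|&\le\frac{52}\gamma\Big(2\sqrt{3\nu}+\epsilon\sqrt{2\ln(2d)\|G\|}\Big)\\&\le\frac{104}\gamma\sqrt\nu\,\Big(\sqrt3+\sqrt{\epsilon\ln(2d)}\Big)\ \le\ \frac{\gamma^3\Gamma}4,\end{aligned}\tag{8}$$
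where the last step uses the lower bound on $\nu$.

### B.3 Splitting the sample

Assign each position $t$ independently and uniformly to one of $1/\gamma$ classes. Let $J$ be the first class. Choose a unit vector $\hat v$ maximizing $\sum_{t\in J}D_t(v)$, by a rule that uses only the samples in $J$.

Given $J$ and those samples, the other samples are still i.i.d., and each factor $1-\lambda+\lambda h_t(\hat v)$ with $t\notin J$ has mean one. Markov's inequality gives
$$\Pr\Big(\sum_{t\notin J}\big(a_t+D_t(\hat v)\big)\ge(1-3\gamma)\Gamma\Big)\le e^{-(1-3\gamma)\Gamma}.\tag{9}$$

Now fix a whole sample in $\mathcal G$ with $F_\lambda\ge(1-\gamma)\Gamma$, so that only the classes are random. Define
$$Z=\sup_v\Big|\sum_t(\mathbf 1_{t\in J}-\gamma)D_t(v)\Big|.$$
Symmetrizing with an independent copy of $J$ replaces each coefficient by a uniform sign times a number in $\{0,1\}$. So $\mathbb E[Z]$ is at most the left side of (8), and $Z\le\gamma^2\Gamma/2$ with probability at least $1-\gamma/2$.

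Some class carries at most a $\gamma$ fraction of $\sum_ta_t$. By symmetry, $J$ does so with probability at least $\gamma$. Both properties hold together with probability at least $\gamma/2$.

When they do, the choice of $\hat v$ gives $\sum_tD_t(\hat v)\ge\max_v\sum_tD_t(v)-2Z/\gamma$. Hence
$$\begin{aligned}\sum_{t\notin J}\big(a_t+D_t(\hat v)\big)&\ge(1-\gamma)\sum_t\big(a_t+D_t(\hat v)\big)-Z\\&\ge(1-\gamma)F_\lambda-\frac{2Z}\gamma\ \ge\ (1-3\gamma)\Gamma.\end{aligned}$$
So, given any sample in the event of (7), the event of (9) has probability at least $\gamma/2$. This proves (7), and with it the lemma. $\blacksquare$
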